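# On multi-branch split cuts for mixed-integer sets with $n$ integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük proved that every facet of a rational mixed-integer polyhedral set with two integer variables is given by a crooked cross cut, and hence by a 3-branch split cut. We show that for such a set with $n$ integer variables, every facet is given by a $t$-branch split cut with $t=O(n^74^n)$. We also show that there is an absolute constant $\delta>0$ such that, for all sufficiently large $n$, some facet requires $t\ge(2+\delta)^n$. These results improve the bounds $n^{O(n)}$ and $\Omega(2^n)$ of Dash, Dobbs, Günlük, Nowicki and Świrszcz. Finally, we extend the upper bound to sets whose integer variables have a coefficient matrix of rank $n$, and to strictly valid inequalities for sets with a compact convex relaxation.

## 1 Introduction

Consider a mixed-integer set with rational data,

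$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^l:\ Ax+Gy=b,\ y\ge0\},$$

and write $P^{LP}$ for the polyhedron obtained by dropping integrality. A *split set* is a set $\{x\in\mathbb R^n:\gamma<\pi x<\gamma+1\}$ with $\pi\in\mathbb Z^n\setminus\{0\}$ and $\gamma\in\mathbb Z$. Following Li and Richard [13], a linear inequality is a *$t$-branch split cut* for $P$ if there are at most $t$ split sets such that the inequality holds at every $(x,y)\in P^{LP}$ with $x$ outside their union. The points of $P^{LP}$ that satisfy all these cuts form the *$t$-branch split closure* $P_t$.

Let $t(n)$ be the least $t$ such that, for every $P$ with $n$ integer variables, every rational valid inequality is a $t$-branch split cut. Since $\mathrm{conv}(P)$ is a rational polyhedron, this covers all facets, and $P_{t(n)}=\mathrm{conv}(P)$.

The split cuts of Cook, Kannan and Schrijver [3] suffice when $n=1$. Dash, Dey and Günlük [5] showed that crooked cross cuts suffice when $n=2$, which gives $t(2)\le3$. Dash, Dobbs, Günlük, Nowicki and Świrszcz [6] proved that $t(n)$ is always finite and gave a lower bound of order $2^n$. Their upper bound, $n^{O(n)}$, is a product of flatness constants. It remains of this form with the linear flatness theorem [16].

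The main result of this paper is that there is an absolute constant $\delta>0$ such that, for all sufficiently large $n$,

$$(2+\delta)^n\ \le\ t(n)\ \le\ O(n^74^n). \tag{1}$$

We prove the upper bound in Section 2 and the lower bound in Section 3. By Doignon's theorem [10], a system of linear inequalities with no solution in $\mathbb Z^n$ has a subsystem of at most $2^n$ inequalities with no such solution. The lower bound shows that the number of split sets can exceed Doignon's number by an exponential factor. In Section 4 we extend the other results of [5], on closures, low rank and convex relaxations, to arbitrary dimension. Our $\delta$ is very small, and we do not determine the base of the exponential in (1). For $n=2$ the result of [5] remains the sharper one.

The closest work to our upper bound is Luo's singly exponential algorithm for integer programming [14]. Its search tree branches on several linear forms at once, and its size is bounded by $\mathrm{poly}(n)\binom{8n}{n}$, or about $20.4^n$. Luo finds integer points by applying Hörmander's theorem to Laurent polynomials that vanish to high order, and Lemma A.1 below uses the same method. Lemma 2.1 is related to a theorem of Zakharov [17]: a rational polytope with more than about $4^n$ vertices has a face of positive dimension whose relative interior meets the affine lattice generated by the vertices of that face. We need a version that gives a point well inside the hull and survives the deletion of points. The lower bound uses algebraic geometry codes over rings, as developed by Walker [15] and by Cramer, Rambaud and Xing [4].

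## 2 Mixed-integer polyhedral sets with $n$ integer variables

We call a set *integer-free* if it contains no integer point, even on its boundary. As in [5, 6], the task is to cover an integer-free convex set by split sets. We first show that one split set covers a fraction of about $4^{-n}$ of any given list of its points.

For a finite tuple $F$ of holomorphic functions, let $|F|^2=\sum_i|F_i|^2$ and

$$\mathrm{lct}_z(F)=\sup\{c\ge0:\ |F|^{-2c}\text{ is integrable near }z\}.$$

We use the semicontinuity theorem of Demailly and Kollár [9, Theorem 0.2], applied to $\log|F|$:

$$\text{if }F^\nu\to F\not\equiv0\text{ locally uniformly on }\mathbb C^n,\text{ then }\mathrm{lct}_0(F)\le\liminf_\nu\mathrm{lct}_0(F^\nu). \tag{2}$$

Put $\theta=n/(n+1)$, and fix points $p_1,\dots,p_M\in\mathbb Q^n$, not necessarily distinct. For a nonempty $Y\subseteq\{1,\dots,M\}$, let $\Delta_Y$ be the convex hull of $\{p_s:s\in Y\}$, and let $\Lambda_Y$ be the set of integer affine combinations of these points. Call $Y$ *rich* if $(1-\theta)z+\theta\Delta_Y$ meets $\Lambda_Y$ for every $z\in\Delta_Y$.

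For a subspace $C\subseteq\mathbb C^Y$, let $F_C$ be the tuple of functions

$$F_w(u)=\sum_{s\in Y}w_s\exp(p_s\cdot u),\qquad u\in\mathbb C^n,$$

where $w$ runs through a basis of $C$. Call $(Y,C)$ a *$k$-system* if $\mathrm{lct}_0(F_C)\le\theta$ and $C$ projects onto $\mathbb C^Z$ for every $Z\subseteq Y$ with $|Z|\le k$. The choice of basis does not matter.

**Lemma 2.1.** *Suppose that no point occurs more than $k$ times among $p_1,\dots,p_M$.*

*(a) If $M>k\binom{2n}{n}$, then a $k$-system exists.*

*(b) If $(Y,C)$ is a $(k+k')$-system and $Z\subseteq Y$ has at most $k'$ elements, then there is a $k$-system on $Y\setminus Z$.*

*(c) If $(Y,C)$ is a $k$-system, then there is a $k$-system on a rich subset of $Y$.*

*Proof.* (a) Associate with each index $s$ the vector of values at $p_s$ of the $\binom{2n}{n}$ monomials of degree at most $n$. Starting with all indices, delete a set of at most $k$ indices whenever doing so lowers the rank of the remaining vectors. There are at most $\binom{2n}{n}$ deletions, so we stop at a nonempty set $Y$.

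Let $C$ be the space of linear dependencies among the remaining vectors. Any $k$ or fewer of these vectors lie in the span of the others, which gives the projection property. Every $F_w$ with $w\in C$ vanishes to order at least $n+1$ at $0$. Thus $|F_C|^{-2\theta}$ is bounded below by a positive multiple of $|u|^{-2n}$ near $0$, and is not integrable there.

(b) We have $|Y|>k+k'$, since otherwise $C=\mathbb C^Y$ and $F_C$ has no zero. Take $C'=\{w\in C:w_s=0\text{ for }s\in Z\}$. It has the required projections, and $|F_{C'}|$ is at most a constant times $|F_C|$.

(c) We use induction on $e=\dim\Delta_Y$. If $e=0$, then $Y$ is rich. Suppose that $Y$ is not rich. Choose $p\in\Lambda_Y$ and a basis $b_1,\dots,b_e$ of the lattice $\Lambda_Y-p$, and let $m_s\in\mathbb Z^e$ be the coordinate vector of $p_s-p$. With $G_w(z)=\sum_sw_sz^{m_s}$ we have

$$F_w(u)=\exp(p\cdot u)\,G_w\big(\exp(b_1\cdot u),\dots,\exp(b_e\cdot u)\big).$$

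The substitution is a submersion, so $\mathrm{lct}_0(F_C)$ equals the threshold of the corresponding tuple $G_C$ at $(1,\dots,1)$. The closed subset $\{z:\mathrm{lct}_z(G_C)\le\theta\}$ of $(\mathbb C\setminus\{0\})^e$ is therefore nonempty. As $Y$ is not rich, Lemma A.1 in the Appendix shows that this subset is not compact. Hence it contains points $z_\nu$ whose coordinatewise logarithms $\log|z_\nu|$ tend to infinity in norm.

Put $a_{\nu,s}=z_\nu^{m_s}/\max_{s'}|z_\nu^{m_{s'}}|$. After passing to a subsequence, $a_\nu$ converges to a vector $a\ne0$, and the direction of $\log|z_\nu|$ converges to a unit vector $\xi$. If $a_s\ne0$, then $s$ maximizes $\xi\cdot m_s$. Consequently the support $Y'$ of $a$ satisfies $\dim\Delta_{Y'}<e$.

Let $C'=\{(a_sw_s)_{s\in Y'}:w\in C\}$. This space has the projection property. Since no point occurs more than $k$ times, that property also gives $F_{C'}\not\equiv0$. Replacing $w$ by $(a_{\nu,s}w_s)_s$ replaces $G_w(z)$ by a constant multiple of $G_w(z_\nu z)$, so the resulting tuple of exponential sums has threshold at most $\theta$ at $0$. By (2), $\mathrm{lct}_0(F_{C'})\le\theta$. Now apply the induction hypothesis to $(Y',C')$. ∎

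We also need a flatness theorem. Let $D$ be an origin-symmetric convex body in a space of dimension $e\ge1$, and suppose that a translate of $D$ misses a given full-rank lattice. Then some primitive dual lattice vector has maximum at most $e^{3/2}$ on $D$. This follows from [1, Theorem 2.2] and John's theorem. Define

$$W=n^{3/2}(n+1)^2,\qquad h=\lceil nW\rceil+2,\qquad \beta=(1+nh)\binom{2n}{n}=O(n^54^n).$$

**Lemma 2.2.** *Let $K\subseteq\mathbb R^n$ be nonempty, compact, convex and integer-free. There is a probability distribution on finitely many split sets that covers each point of $K$ with probability at least $1/\beta$.*

*Proof.* Let $B$ be the Euclidean unit ball, and choose $0<\eta\le1$ such that $K+2\eta B$ is integer-free. Let $\mathcal S$ be the finite family of split sets that meet $K+\eta B$ and have $\|\pi\|\le nW/\eta$.

Each point of $K$ lies in exactly the same members of $\mathcal S$ as some rational point of $K+\eta B$, because the bounding hyperplanes are rational. By the minimax theorem, it is enough to prove the following: for every list of rational points $p_1,\dots,p_M\in K+\eta B$, some member of $\mathcal S$ contains at least $M/\beta$ terms of the list.

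Let $T$ be the largest number of terms in one member of $\mathcal S$, and suppose that $M>\beta T$. Every $p_s$ has a fractional coordinate and so lies in a member of $\mathcal S$. Hence no point occurs more than $T$ times. Put $k_i=(1+(n-i)h)T$ and $D_Y=\Delta_Y-\Delta_Y+2\eta B$.

For $i=0,\dots,n$ we construct a $k_i$-system on a rich set $Y$, integer vectors $\pi_1,\dots,\pi_i$ that extend to a basis of $\mathbb Z^n$, and real vectors $\xi_1,\dots,\xi_i$. For each $r\le i$ they will satisfy

$$\pi_rp_s\in\mathbb Z\ \ (s\in Y),\qquad \max_{D_Y}\xi_r\le W,\qquad \pi_r-\xi_r\in\mathrm{span}(\xi_1,\dots,\xi_{r-1}). \tag{3}$$

These conditions are preserved when $Y$ shrinks. The case $i=0$ follows from Lemma 2.1(a) and (c).

Suppose that stage $i$ is complete. Let $z$ be the centroid of $\Delta_Y$, and choose $p\in\Lambda_Y\cap((1-\theta)z+\theta\Delta_Y)$. Then $p+(1-\theta)(\Delta_Y-z)\subseteq\Delta_Y$. The centroid satisfies $\Delta_Y-\Delta_Y\subseteq(n+1)(\Delta_Y-z)$, and therefore

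$$p+(n+1)^{-2}D_Y\subseteq\Delta_Y+\eta B\subseteq K+2\eta B. \tag{4}$$

Moreover $\pi_1p,\dots,\pi_ip$ are integers. If $i=n$, then $p$ is an integer point of $K+2\eta B$, which is the desired contradiction.

If $i<n$, let $H$ be the common kernel of $\pi_1,\dots,\pi_i$. The affine space $p+H$ contains integer points, and the set in (4) contains none. By flatness, some primitive integer functional on $H\cap\mathbb Z^n$ is at most $W$ on $D_Y\cap H$. Extend it by the Hahn–Banach theorem to a real vector $\xi_{i+1}$ with $\max_{D_Y}\xi_{i+1}\le W$. Extend it also to an integer vector $\pi_{i+1}$.

The difference $\pi_{i+1}-\xi_{i+1}$ is a linear combination of $\xi_1,\dots,\xi_i$. By subtracting integer multiples of $\pi_i,\dots,\pi_1$ in turn, we may assume that its coefficients are at most $1/2$ in absolute value. Then $\max_{D_Y}\pi_{i+1}\le nW$. The points of $\Delta_Y$ at which $\pi_{i+1}$ is fractional therefore lie in at most $h$ members of $\mathcal S$. Delete the corresponding indices, of which there are at most $hT$, and apply Lemma 2.1(b) and (c). This completes stage $i+1$. ∎

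We next convert this distribution into a cover by the sampling argument of Clarkson [2].

**Theorem 2.3.** *There is an absolute constant $C_0$ such that every compact, convex, integer-free subset of $\mathbb R^n$ is covered by at most $C_0n^74^n$ split sets.*

*Proof.* Draw $t$ split sets independently from the distribution in Lemma 2.2. Suppose that they do not cover the given set $K$, and let $p$ be the lexicographically smallest uncovered point. The complement of each drawn set consists of two closed half-spaces. Select the one containing $p$.

The selected half-spaces have no common point in the convex set $\{x\in K:x<_{\rm lex}p\}$. By Helly's theorem, the same holds for some $n$ of them. Thus $p$ is the lexicographic minimum of $K$ intersected with these $n$ half-spaces, and it is missed by all the other draws.

There are at most $(2t)^n$ ways to specify the draws and their sides. The probability of failure is therefore at most $(2t)^n(1-1/\beta)^{t-n}$. This is less than $1$ for some $t=O(n\beta\log\beta)=O(n^74^n)$. ∎

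**Theorem 2.4.** *For every $n\ge1$ we have $t(n)\le2^n+C_0n^74^n$.*

*Proof.* Take a rational inequality valid for $P$, and let $S$ be the projection onto the $x$ variables of the points of $P^{LP}$ that violate it. We must cover $S$, and may assume that it is nonempty. By Fourier–Motzkin elimination, $S$ is described by finitely many strict and nonstrict inequalities with integer data. As in [5], replace each nonstrict inequality $ax\le a_0$ by $ax<a_0+1$. This gives an integer-free set $\{x:a_ix<b_i\text{ for all }i\}$ containing $S$, with integer data and all $a_i\ne0$.

The system $a_ix\le b_i-1$ has no integer solution. By Doignon's theorem, at most $2^n$ of its inequalities define an integer-free polyhedron $K$. The corresponding split sets $\{b_i-1<a_ix<b_i\}$ cover $S\setminus K$.

If $K\neq\emptyset$, let $H$ be the span of its recession cone. The set $K+H$ is integer-free: an integer point in it could be moved into $K$ by adding a large integer vector from the relative interior of the cone. After a unimodular change of coordinates, $K+H=K'\times\mathbb R^{n-n'}$, where $K'\subseteq\mathbb R^{n'}$ is an integer-free polytope. Apply Theorem 2.3 to $K'$. ∎

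## 3 Mixed-integer sets that need $(2+\delta)^n$ split sets

We construct many affine subspaces with an integer-free convex hull, such that no split set contains two of them. The construction has $j$ blocks and a precision parameter $L$. Apart from the coordinates of the blocks, it uses $O(j)$ dimensions, with a constant independent of $L$. The number of subspaces gained per block grows without bound as $L$ increases.

Let $q=2^{20}$. Let $\omega$ be a root of a monic integer polynomial of degree $20$ that is irreducible modulo $2$, and put $F=\mathbb Q(\omega)$. Let $R\subseteq F$ consist of the elements whose coordinates in the basis $1,\omega,\dots,\omega^{19}$ have odd denominators. Then $R/2R$ is the field with $q$ elements, and $\nu(\alpha)=\sup\{k:\alpha\in2^kR\}$ is a valuation on $F$. The group $U=1+2R$ satisfies $F^\times/U\cong\mathbb Z\times\mathbb F_q^\times$. We write $[\alpha]$ for the coefficient of $1$ in $\alpha$, and $*$ for the coordinatewise product.

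The first ingredient is a standard family of codes. Its proof is in the Appendix.

**Lemma 3.1.** *Let $\kappa=2^{-20}$. For all $j\ge2^{20}$ and $L\ge1$ there are a submodule $\mathcal A\subseteq(R/2^LR)^j$ and a set $I\subseteq\{1,\dots,j\}$ with $|I|\ge\kappa j$ such that*

*(a) the projection $\mathcal A\to(R/2^LR)^I$ is bijective;*

*(b) every nonzero element of the module $\mathcal A^{(2)}$ generated by $\mathcal A*\mathcal A$ has at most $j/100$ zero coordinates.*

The second ingredient describes one block. We write $\hat x$ for the $0/1$ vector with the same support as $x$. For $s,A\in R$, write $s\sim A$ if

$$\nu(A)<L\text{ and }s\in AU,\qquad\text{or}\qquad \nu(A)\ge L\text{ and }\nu(s)=L.$$

**Lemma 3.2.** *Let $L\ge1$ and $N=q^{2L}$. There exist an integer $d_0\le4N^3$, a set $X_0\subseteq\{0,1,2\}^{d_0}$, sets $Y(x)\subseteq\mathbb Z^{d_0}$ for $x\in X_0$, and an additive map $\psi:\mathbb Z^{d_0}\to R$ such that:*

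*(a) We have $x\in Y(x)$, and every point of $Y(x)$ is $\hat x$ plus a unit vector. If an integer point is a convex combination of $X_0$ with positive weight on $x$, then it belongs to $Y(x)$.*

*(b) We have $|X_0|\ge N2^{d_0}/(6q(L+1))$. For each $x$, at most $q^L$ points $y\in Y(x)$ satisfy $\psi(y)\equiv\psi(x)\pmod{2^L}$.*

*There also exist an $F$-vector space $E$, a linear map $\Theta:E\to F^3$, and vectors $\rho(y)\in E$ and scalars $s(y)\in R$ for $y\in\bigcup_xY(x)$, such that:*

*(c) We have $\Theta\rho(y)=(1,\psi(y),s(y))$, and $s(y)\sim\psi(x)-\psi(y)$ whenever $y\in Y(x)$.*

*(d) The span $E_x$ of $\{\rho(y):y\in Y(x)\}$ has dimension at most $6$. If $x'\ne x$, then every vector in $E_x\cap E_{x'}$ is a multiple of some $\rho(y)$ with $y\in Y(x)$.*

*Proof.* Let $\mathcal B\subseteq\{0,1\}^N$ be a binary linear code with minimum distance at least $5$ and $g:=2^N/|\mathcal B|\le4N^2$. A shortened double-error-correcting BCH code has these properties. Put $d_0=gN$.

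We consider points $c+e_a+e_b$, where $c\in\mathcal B$ and $a,b$ lie outside the support of $c$. Such a point determines $c$ and the unordered pair $a,b$. Call it a *spike* if $a=b$. Call the points of $\{0,1\}^N\setminus\mathcal B$ *plain*; they include the points $c+e_a+e_b$ with $a\ne b$.

Let $X_1\subseteq(\mathbb Z^N)^g$ consist of the points with one spike component and $g-1$ plain components. There are at least $N|\mathcal B|/2$ spikes, so

$$|X_1|\ge\tfrac N2\,2^{d_0}(1-1/g)^{g-1}\ge N2^{d_0}/6.$$

If the spike of $x\in X_1$ is $c+2e_a$, let $Y(x)$ consist of the points obtained by replacing that spike by some $c+e_a+e_b$, with $b=a$ allowed. We will take $X_0\subseteq X_1$.

For (a), it suffices to consider one component. Let $y\in\mathbb Z^N$ be a convex combination of spikes and plain points, and call a point *used* if its weight is positive. If $y$ has an entry $2$, then all used points have that entry and have all other entries in $\{0,1\}$, so they equal $y$. Otherwise $y\in\{0,1\}^N$, and the support of every used point lies in that of $y$. Write $|z|$ for the sum of the entries of $z$.

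Suppose that a used spike $c+2e_a$ has $y=c+e_a$. The function $|z|-z_a$ equals $|c|$ at $y$ and at this spike. It is smaller at every other used plain point, because $c$ is not plain. It is also smaller at every other used spike $c'+2e_{a'}$, because the minimum distance gives $|c'|\le|y|-4$. So only $y$ and $c+2e_a$ can be used, which contradicts $y_a=1$.

It follows that every used point $z$ has $|z|\le|y|$, and hence $|z|=|y|$. A used plain point then equals $y$, and a used spike $c+2e_a$ has $y=c+e_a+e_b$ for some $b$. This proves (a).

Next choose $\lambda_1,\dots,\lambda_N\in R$ taking each residue modulo $2^L$ exactly $q^L$ times. Put $\psi(z)=\sum_a\lambda_az_a$ on $\mathbb Z^N$, and sum over the components to define $\psi$ on $\mathbb Z^{d_0}$. In the notation used to define $Y(x)$, we have $\psi(x)-\psi(y)=\lambda_a-\lambda_b$. This gives the second part of (b).

Fix representatives for $R/2R$. Their squares are again a set of representatives, so there are unique representatives $\xi_{a,l}$ with $\lambda_a\equiv\sum_{l<L}2^l\xi_{a,l}^2\pmod{2^L}$. Define

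$$\alpha_a=\sum_k2^k\xi_{a,2k},\qquad \alpha'_a=\sum_k2^k\xi_{a,2k+1},\qquad \sigma(a,b)=(\alpha_a-\alpha_b)^2+2(\alpha'_a-\alpha'_b)^2+2^L.$$

If all digits of $\lambda_a$ and $\lambda_b$ agree, then $\sigma(a,b)=2^L$. If they first differ at position $l$, then both $\sigma(a,b)$ and $\lambda_a-\lambda_b$ are congruent to $2^l(\xi_{a,l}-\xi_{b,l})^2$ modulo $2^{l+1}$. In either case $\sigma(a,b)\sim\lambda_a-\lambda_b$. Put $\sigma(c+e_a+e_b)=\sigma(a,b)$, and put $\sigma(z)=1$ at the remaining plain points.

For $x\in X_1$, let $r(x)$ be the product of $\sigma$ over its plain components. The subgroup of $F^\times$ generated by $U$ and $2^{L+1}$ has index $(L+1)(q-1)$. Choose a coset, with representative $\zeta$, that contains $r(x)$ for as many $x$ as possible. Let $X_0$ be the set of these $x$. This completes (b).

For $x\in X_0$ we have $r(x)\in\zeta2^kU$, where $k$ is a multiple of $L+1$. If $y\in Y(x)$, then the valuation of $\zeta^{-1}\prod_i\sigma(y_i)$ lies between $k$ and $k+L$. Hence $k=k(y)$ is determined by $y$ alone. Set

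$$s(y)=\zeta^{-1}2^{-k(y)}\prod_{i=1}^g\sigma(y_i).$$

Then $s(y)\in\sigma(a,b)U$, and so $s(y)\sim\psi(x)-\psi(y)$.

It remains to define the vectors. Let

$$\phi_a=(1,\ a,\ \lambda_a,\ \alpha_a,\ \alpha'_a,\ \alpha_a^2+2\alpha_a'^2)\in F^6.$$

Let $E_0$ be the direct sum of one copy of $\mathrm{Sym}^2F^6$ for each $c\in\mathcal B$ and one line for each plain point not of the form $c+e_a+e_b$. Put $\chi(c+e_a+e_b)=\phi_a\phi_b$ in the copy indexed by $c$. For each remaining plain point $z$, let $\chi(z)$ span its line. By unique factorization, these vectors are pairwise nonproportional.

For fixed $c$, each of $1$, $\psi(c)+\lambda_a+\lambda_b$ and $\sigma(a,b)$ is a symmetric bilinear function of $\phi_a,\phi_b$. So there are linear functionals on $E_0$ with values $1$, $\psi(z)$ and $\sigma(z)$ at $\chi(z)$. Let $E$ be a direct sum of copies of $E_0^{\otimes g}$, one for each value of $k(y)$, and put $\rho(y)=\chi(y_1)\otimes\dots\otimes\chi(y_g)$ in copy $k(y)$. Within each copy, $1$, $\psi(y)$ and $s(y)$ are multilinear in the factors. This gives $\Theta$ and proves (c).

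Suppose that $x$ has spike $c+2e_a$ in position $i$. Every vector of $E_x$ is a pure tensor whose $i$-th factor is $\phi_a\phi$ in copy $c$, for some $\phi\in F^6$, and whose other factors are fixed by $x$. Thus $\dim E_x\le6$.

Take a nonzero vector of $E_x\cap E_{x'}$ and compare factors. If $x'_i$ is plain, then $\phi_a\phi$ is proportional to $\chi(x'_i)$, which forces $x'_i=c+e_a+e_b$ for some $b$. If $x'_i$ is a spike, then the other components of $x$ and $x'$ agree, and $x'_i=c+2e_b$ with $b\ne a$. In both cases $\phi$ is proportional to $\phi_b$, which proves (d). ∎

**Theorem 3.3.** *There is a positive integer $C_1$ such that, for every $j\ge2^{20}$, some integer-free rational polytope in $\mathbb R^{C_1j}$ cannot be covered by fewer than $2^{(C_1+1)j}$ split sets.*

*Proof.* Fix $L$ so large that $q^{\kappa L}/(6q(L+1))\ge2^{50002}$. Take the objects in Lemmas 3.1 and 3.2, and put $d=d_0j$ and $C_1=d_0+50000$. We divide points of $\mathbb Z^d$ into blocks indexed by $\beta=1,\dots,j$. We apply $\psi$, $s$ and $\Theta$ blockwise, and put $Y(x)=\prod_\beta Y(x_\beta)$ for $x\in X_0^j$.

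*Step 1: a set of points in a lattice.* Choose a prime $p$ between $4q^{Lj}$ and $8q^{Lj}$, and a uniformly random homomorphism $\eta:\mathbb Z^d\to\mathbb Z/p\mathbb Z$. Call $x\in X_0^j$ *good* if $\eta(x)\ne\eta(z)$ for every $z\ne x$ of the following two kinds:

- $z\in Y(x)$ and $\psi(z)\equiv\psi(x)\pmod{2^L}$;
- $z\in X_0^j$ and $\|z-x\|_1\le0.06j$.

There are at most $q^{Lj}$ points of the first kind. With $k=\lfloor0.06j\rfloor$, the number of the second kind is at most

$$\binom{2d+k}{k}\le(400N^3)^{0.06j}\le q^{Lj}.$$

Each equality $\eta(x)=\eta(z)$ has probability $1/p$. We can therefore fix $\eta$ so that at least half of $X_0^j$ is good.

The lattice $\{z\in\mathbb Z^d:\eta(z)=0,\ \psi(z)\bmod2^L\in\mathcal A\}$ has index at most $p\,q^{L(j-|I|)}\le8N^jq^{-\kappa Lj}$. Let $\Lambda$ be a coset containing the most good points, and let $X$ be the set of good points in it. By Lemma 3.2(b),

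$$|X|\ge2^{d+50002j-4}. \tag{5}$$

Let $\mathcal Y$ be the set of $y\in\Lambda$ that belong to $Y(x)\setminus\{x\}$ for some $x\in X$.

*Step 2: a vector for each point of $\mathcal Y$.* For $v\in E^j$, write $\Theta v=(v^0,v^1,v^2)$, where each $v^i\in F^j$. Extend $\psi$ linearly to $\mathbb Q^d$, and define

$$f(x,v)=\tfrac12\big(v^2+v^1-\psi(x)*v^0\big),\qquad \mu(x,v)=\sum_{\beta\in I}[f_\beta(x,v)].$$

The function $\mu$ is affine in $x$ and $\mathbb Q$-linear in $\Theta v$. Call $v$ *admissible* if $v^0\in2^{1-L}R^j$, $v^2\in R^j$, and, for every $x\in X$, the vector $2^Lf(x,v)$ lies in $R^j$ and reduces modulo $2^L$ to an element of $\mathcal A^{(2)}$. Admissibility depends only on $\Theta v$ and is preserved by integer combinations.

For $y\in\mathcal Y$, choose $x\in X$ with $y\in Y(x)\setminus\{x\}$, and put $A=\psi(x)-\psi(y)$. Since $x$ is good and $x,y\in\Lambda$, the reduction of $A$ is a nonzero element of $\mathcal A$. Let $l=\min_\beta\nu(A_\beta)<L$. This minimum is attained at some $\beta_0\in I$, since otherwise $2^{L-1-l}A$ would give a nonzero element of $\mathcal A$ that vanishes on $I$. By Lemma 3.2(c), $s(y)\equiv A\pmod{2^{l+1}}$.

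Choose $b\in R^j$ that reduces to an element of $\mathcal A$, has $b_{\beta_0}=2^l/s(y_{\beta_0})$, and is zero on the rest of $I$. Define

$$v(y)=\big(2^{-l}b_\beta\,\rho(y_\beta)\big)_\beta\in E^j.$$

Then

$$\mu(y,v(y))=\tfrac12. \tag{6}$$

For every $x'\in X$ we have

$$f(x',v(y))=2^{-l-1}b*(s(y)-A)-2^{-l-1}b*(\psi(x')-\psi(x)).$$

The first term lies in $R^j$, and $\psi(x')-\psi(x)$ reduces to an element of $\mathcal A$. Also $l<L$ and $s(y)\in2^lR^j$. Hence $v(y)$ is admissible.

**Claim 1.** *Let $x,x'\in X$ differ in more than $j/100$ blocks. If $v$ is admissible and $v_\beta\in E_{x_\beta}\cap E_{x'_\beta}$ for all $\beta$, then $f(x,v)\in R^j$.*

Consider a block in which $x$ and $x'$ differ. By Lemma 3.2(d), $v_\beta=v_\beta^0\rho(z)$ for some $z\in Y(x_\beta)$. With $A=\psi(x_\beta)-\psi(z)$, we get $f_\beta(x,v)=v_\beta^0(s(z)-A)/2$. If $\nu(A)<L$, this lies in $v_\beta^0s(z)R=v_\beta^2R\subseteq R$. Otherwise it lies in $2^{L-1}v_\beta^0R\subseteq R$. Thus $2^Lf(x,v)$ has more than $j/100$ zero coordinates modulo $2^L$, and Lemma 3.1(b) proves the claim.

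*Step 3: points that differ in few blocks.* Distribute the $3j$ entries of $\Theta v$, in a fixed way, among the coefficients of $400$ polynomials $H_1(v),\dots,H_{400}(v)\in F[T]$ of degree less than $j/100$. Unused coefficients are zero. Let $\beta(i)$ be the block containing coordinate $i\in\{1,\dots,d\}$. For an integer $r$ with $2^r>j$, put

$$\theta_i=\beta(i)+2^ri,\qquad \Pi_z(T)=\prod_{i=1}^d\left(\frac{T-\theta_i}{T-\beta(i)}\right)^{z_i},\qquad Z(T)=\prod_{\beta=1}^j(T-\beta),$$

and extend $v(y)$ to

$$\tilde v(y)=\big(v(y),\ H_1(v(y))\Pi_y,\ \dots,\ H_{400}(v(y))\Pi_y\big).$$

Let $\Gamma$ and $V$ be the integer span and the rational span of $\{\tilde v(y):y\in\mathcal Y\}$. For $x\in X$, let $V_x$ be the rational span of $\{\tilde v(y):y\in\mathcal Y\cap Y(x)\}$. By Lemma 3.2(a), every $(v,W_1,\dots,W_{400})\in V_x$ satisfies

$$v_\beta\in E_{x_\beta},\qquad W_k=\Pi_{\hat x}Q_k/Z\quad\text{with }Q_k\in F[T],\ \deg Q_k<2j. \tag{7}$$

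In particular, $\dim_{\mathbb Q}V_x\le20\cdot806j$. Let $\tilde\Theta:V\to F^{803j}$ record $\Theta v$ and the values of all $W_k$ at $T=-1,\dots,-2j$.

**Claim 2.** *The following holds for all sufficiently large $r$. If $x,x'\in X$ are distinct, $\tilde v=(v,W_1,\dots,W_{400})\in V_x\cap V_{x'}$, and $\tilde\Theta\tilde v\in\tilde\Theta\Gamma$, then $f(x,v)\in R^j$.*

Suppose that this fails for infinitely many $r$. We may assume that $x,x'$ are the same in all these counterexamples. Each $v$ is admissible, so $x$ and $x'$ differ in at most $j/100$ blocks by Claim 1.

We take limits as $r\to\infty$ in the completion of $F$ with respect to $\nu$, which is locally compact. The vectors $v(y)$ do not depend on $r$, and integers are bounded in this field. Thus $\Theta v$ stays bounded, and it converges along a subsequence. Its limit is nonzero because $f(x,v)\notin R^j$. Fix $k$ such that $H=\lim H_k(v)\ne0$.

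For each fixed $z$ and each $\tau\in\{-1,\dots,-2j\}$, we have $\Pi_z(\tau)\to1$. The difference $W_k(\tau)-H_k(v)(\tau)$ is an integer combination of the finitely many numbers $H_k(v(y))(\tau)\,(\Pi_y(\tau)-1)$, so it tends to $0$. By (7), $Q_k(\tau)\to Z(\tau)H(\tau)$. Interpolation at these $2j$ points gives $Q_k\to ZH$.

Applying (7) to $x'$ as well shows that $Q_k$ vanishes at $\theta_i$ for every $i\in\mathrm{supp}(x')\setminus\mathrm{supp}(x)$. Let $n_\beta$ be the number of such $i$ in block $\beta$. The $\theta_i$ are distinct and tend to $\beta(i)$. Divisibility by monic polynomials of fixed degree passes to the limit, so $\prod_\beta(T-\beta)^{n_\beta}$ divides $ZH$. Consequently

$$\sum_\beta n_\beta\le|\{\beta:n_\beta>0\}|+\deg H\le0.02j.$$

The same argument applies with $x$ and $x'$ exchanged, so $\|\hat x-\hat x'\|_1\le0.04j$. Each block of $x-\hat x$ and of $x'-\hat x'$ is a unit vector, and hence $\|x-x'\|_1\le0.06j$. But $\eta(x)=\eta(x')$ and $x$ is good. This contradiction proves the claim. Fix $r$ accordingly.

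*Step 4: the polytope.* Append $40\cdot806j$ generic rational linear functionals to $\tilde\Theta$. This gives a $\mathbb Q$-linear map $\Phi$ on $V$ that is injective on each of the finitely many spaces $V_x+V_{x'}$. The group $\Phi(\Gamma)$ is free of rank $m\le20\cdot803j+40\cdot806j\le50000j$. Identify it with $\mathbb Z^m$, and identify $\Phi(V)$ with $\mathbb Q^m$.

Since $\Phi(\tilde v)$ determines $\Theta v$, there is a rational affine map $w:\mathbb R^d\to\mathbb R^m$ with $\Phi(\tilde v)\cdot w(x)=\mu(x,v)$ for all $\tilde v\in V$ and all rational $x$. Choose an odd integer $D$ such that all denominators of $Dw(x)$, for $x\in X$, are powers of $2$. Define the rational affine spaces

$$M_x=\{x\}\times\big(Dw(x)+\Phi(V_x)^\perp\big),\qquad x\in X.$$

We regard $\Lambda\times\mathbb Z^m$ as the integer lattice, which amounts to a rational affine change of coordinates.

No lattice point $(y,z)$ is a convex combination, with positive weights, of points from two or more different spaces $M_x$. Indeed, Lemma 3.2(a) would give $y\in Y(x)$ for every $x$ involved, and so $y\in\mathcal Y$. The integer vector $\pi=\Phi(\tilde v(y))$ would then lie in $\Phi(V_x)$ for each of these $x$. By (6), $\pi z=D\,\pi w(y)=D/2$, which is not an integer.

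In particular, lattice points in different spaces $M_x$ are never congruent modulo $2$. So at most $2^{d+m}$ of the spaces contain a lattice point. Let $X'$ index the others. The convex hull of $\bigcup_{x\in X'}M_x$ is integer-free, and (5) gives

$$|X'|\ge2^{d+50001j}=2^{(C_1+1)j}.$$

No split set contains two different spaces $M_x$ and $M_{x'}$. To see this, let $\pi\in\mathbb Z^m$ be the last $m$ coefficients of the function defining such a split set. That function is bounded on both spaces, so $\pi\in\Phi(V_x)\cap\Phi(V_{x'})$. By injectivity, $\pi=\Phi(\tilde v)$ for some $\tilde v\in V_x\cap V_{x'}$. Since $\pi\in\Phi(\Gamma)$, Claim 2 shows that $\pi w(x)=\mu(x,v)$ has an odd denominator. By the choice of $D$, the number $D\,\pi w(x)$ is an integer. The defining function thus takes an integer value on $M_x$, a contradiction.

Finally, for each $x\in X'$ choose a rational point $a\in M_x$ and lattice vectors $b_1,\dots,b_e$ that form a basis of the direction space of $M_x$. Put

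$$G_x=\Big\{a+\sum_ik_ib_i:\ k_i\in\{1,\dots,|X'|\}\Big\}.$$

A split set that meets $M_x$ without containing it has a nonzero integer slope along some $b_i$. It therefore contains at most a fraction $1/|X'|$ of $G_x$. If fewer than $|X'|$ split sets covered $K=\mathrm{conv}\big(\bigcup_{x\in X'}G_x\big)$, then each $M_x$ with $x\in X'$ would lie in one of them. Two would then lie in the same one, which is impossible. Appending zero coordinates places $K$ in $\mathbb R^{C_1j}$. ∎

We now turn this polytope into a facet of a mixed-integer set.

**Theorem 3.4.** *There is an absolute constant $\delta>0$ such that, for every sufficiently large $n$, some bounded set $P$ with $n$ integer variables has a facet-defining inequality that is not a $t$-branch split cut for any $t<(2+\delta)^n$. For these $t$, we also have $P_t\ne\mathrm{conv}(P)$.*

*Proof.* Fix $0<\delta<2^{1+1/C_1}-2$. Apply Theorem 3.3 with $j=\lfloor(n-1)/C_1\rfloor$, and append zero coordinates. For large $n$ this gives an integer-free rational polytope $K\subseteq\mathbb R^{n-1}$ that needs at least $(2+\delta)^n$ split sets.

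Choose $z\in\mathbb Z^{n-1}$ to minimize the number of integer points in $\mathrm{conv}(K\cup\{z\})$. Then $z$ is a vertex of this polytope. It is also its only integer point, since any other would be a better choice. Define

$$\Delta=\mathrm{conv}\big(\{(0,z)\}\cup(\{1\}\times\{0,1\}^{n-1})\big),$$

$$P^{LP}=\mathrm{conv}\big((\Delta\times[0,1])\cup(\{0\}\times K\times\{2\})\big),$$

where only the last variable $y$ is continuous. Slack variables put this set in the form of Section 1. A point of $P^{LP}$ with integer $x$ has $x_1=1$ or $x=(0,z)$, and in both cases $y\le1$. Thus $\mathrm{conv}(P)=\Delta\times[0,1]$, and $y\le1$ defines a facet.

Any family of fewer than $(2+\delta)^n$ split sets misses some $a\in\{0\}\times K$. Every cut derived from that family holds at $(a,2)$ and on $\Delta\times\{1\}$. Fix a point $b$ in the interior of $\Delta$. As $K$ is bounded, there is $\varepsilon>0$, independent of $a$, with $b\in\varepsilon a+(1-\varepsilon)\Delta$. Hence $(b,1+\varepsilon)\in P_t$, which proves both statements. ∎

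Theorems 2.4 and 3.4 together give (1).

## 4 Extensions

We first consider the $k$-dimensional lattice closure studied in [7],

$$P_\Pi^k=\bigcap_{\pi_1,\dots,\pi_k\in\mathbb Z^n}\mathrm{conv}\{(x,y)\in P^{LP}:\ \pi_1x,\dots,\pi_kx\in\mathbb Z\}.$$

For $k=2$ this is the crooked cross closure [5]. The arguments in this section follow those of [5], with Section 2 in place of the two-variable result.

**Corollary 4.1.** *For every $P$ and $k\ge1$, we have $P_{t(k)}\subseteq P_\Pi^k\subseteq P_k$, where $t(k)=O(k^74^k)$. For large $k$, the first inclusion fails for some $P$ if $t(k)$ is replaced by a number below $(2+\delta)^k$.*

*Proof.* Fix $\pi_1,\dots,\pi_k$. Introduce integer variables $z_i=\pi_ix$, and treat $x$ as continuous. The convex hull of the resulting set is a rational polyhedron, and so is its projection onto $(x,y)$. Each rational inequality valid for this projection follows from at most $t(k)$ split sets in $z$. Substituting $z_i=\pi_ix$ turns each of these into a split set in $x$ or the empty set. This proves the first inclusion.

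The second inclusion holds because a point with integer $\pi_ix$ lies in no split set with normal $\pi_i$. The last statement is Theorem 3.4 with $n=k$. ∎

**Corollary 4.2.** *If $\mathrm{rank}(A)=k\ge1$, then every rational inequality valid for $P$ is a $t(k)$-branch split cut, whatever the number of integer variables.*

*Proof.* After a unimodular change of variables, only the first $k$ columns of $A$ are nonzero. If $P\ne\emptyset$, a valid inequality cannot involve the other integer variables, as they are unrestricted. It is therefore an inequality for a set with $k$ integer variables. If $P=\emptyset$, use the split sets that derive $0\ge1$ for that smaller set. ∎

Finally, let $Q=\mathcal C\cap(\mathbb Z^n\times\mathbb R^l)$, where $\mathcal C$ is compact and convex. Define cuts and closures with $\mathcal C$ in place of $P^{LP}$.

**Corollary 4.3.** *Let $t\ge C_0n^74^n$. Every linear inequality that holds strictly on $Q$ is a $t$-branch split cut, and $Q_t=\mathrm{conv}(Q)$.*

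*Proof.* The points of $\mathcal C$ at which the inequality does not hold strictly project onto a compact, convex, integer-free set. Theorem 2.3 covers this set. Since $\mathrm{conv}(Q)$ is compact, it is the intersection of the half-spaces that contain it in their interiors. ∎

## A Appendix

We use Hörmander's theorem in the following form [8, Chapter VIII, Theorem 6.9]. Let $\Omega\subseteq\mathbb C^e$ be open and pseudoconvex, let $\varphi$ be plurisubharmonic on $\Omega$, and let $0<\varepsilon\le1$. If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int(1+|z|^2)|g|^2\exp(-\varphi)\,dV<\infty$, then $\bar\partial u=g$ has a solution with

$$\int(1+|z|^2)^{-\varepsilon}|u|^2\exp(-\varphi)\,dV<\infty. \tag{8}$$

**Lemma A.1.** *Let $G$ be a finite tuple of Laurent polynomials with exponents in a polytope $\Delta\subseteq\mathbb R^e$, where $e\ge1$. Let $\theta>0$ and $\Omega=(\mathbb C\setminus\{0\})^e$. If $Z=\{z\in\Omega:\mathrm{lct}_z(G)\le\theta\}$ is nonempty and compact, then every translate of $\theta\Delta$ contains an integer point.*

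*Proof.* Fix $a\in\mathbb R^e$ and $0<\varepsilon\le1$. Let $\chi$ be smooth, compactly supported in $\Omega$, and equal to $1$ near $Z$. The support of $\bar\partial\chi$ is compact and disjoint from $Z$. Hence $|G|^{-2c}$ is integrable on it for all $c>\theta$ sufficiently close to $\theta$. For such a $c$, solve $\bar\partial u=\bar\partial\chi$ with the plurisubharmonic weight

$$\varphi=c\log|G|^2+2\sum_i(a_i+1)\log|z_i|.$$

The function $u$ is holomorphic near $Z$. It vanishes on $Z$ by (8), since $|G|^{-2c}$ is not integrable near any point of $Z$. Thus $\chi-u$ is a nonzero holomorphic function on $\Omega$.

Write $z_k=\exp(\xi_k+\mathrm i\vartheta_k)$. Let $h$ be the support function of $\Delta'=a+c\Delta+\varepsilon B$, where $B$ is the unit ball. We have

$$|G(z)|\le\mathrm{const}\cdot\exp\Big(\max_{m\in\Delta}m\cdot\xi\Big),\qquad 1+|z|^2\le(e+1)\exp(2\|\xi\|),\qquad dV=\prod_k|z_k|^2\,d\xi\,d\vartheta.$$

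Therefore (8) and the compact support of $\chi$ give

$$\int|\chi-u|^2\exp(-2h(\xi))\,d\xi\,d\vartheta<\infty.$$

Let $z^m$ occur in the Laurent series of $\chi-u$. By Parseval's identity in $\vartheta$, the function $\exp(2m\cdot\xi-2h(\xi))$ is integrable over $\mathbb R^e$. If $m\notin\Delta'$, its exponent would be positive on an open cone. So $m\in\Delta'\cap\mathbb Z^e$. Letting $c\to\theta$ and $\varepsilon\to0$ gives an integer point of $a+\theta\Delta$. ∎

*Proof of Lemma 3.1.* This is the lifting construction of [4, 15]. Put $\ell=2^{10}$, so that $q=\ell^2$. For each $i\ge1$, the tower of Garcia and Stichtenoth [11] provides a smooth, projective, geometrically connected curve over $\mathbb F_q$ with genus $\gamma\le\ell^i$ and at least $J+1$ rational points, where $J=(\ell-1)\ell^i$. Choose the largest $i$ with $J\le j$, so that $J>j/\ell$. Put $k=\lfloor J/400\rfloor\ge2\gamma$.

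The curve lifts to a smooth projective curve over $R/2^LR$ [12, Exposé III, Corollaire 7.4]. By smoothness, $J+1$ of its rational points lift to sections $P_0,\dots,P_J$. For $k'\in\{k,2k\}$, the first cohomology of $\mathcal O(k'P_0)$ vanishes on the original curve. By base change, the module $\mathcal L(k')$ of sections of $\mathcal O(k'P_0)$ is free of rank $k'+1-\gamma$, and it reduces modulo $2$ to the corresponding space on the original curve.

Form a list of length $j$ in which each of $P_1,\dots,P_J$ appears at least once and at most $2j/J$ times. Let $\mathcal A$ be the image of $\mathcal L(k)$ under evaluation on this list. Modulo $2$, evaluation is injective because $k<J$. Some maximal minor of the evaluation matrix is therefore a unit. Its coordinates form a set $I$ satisfying (a), and $|I|=k+1-\gamma\ge J/1000\ge\kappa j$.

A nonzero element of $\mathcal A^{(2)}$ is the evaluation of $2^lf$, where $l<L$ and $f\in\mathcal L(2k)$ is nonzero modulo $2$. Each zero coordinate comes from a zero of the reduction of $f$, and that reduction vanishes at no more than $2k$ of the points. The number of zero coordinates is thus at most $2k\cdot2j/J\le j/100$. ∎
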